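# Learning mixtures of quantum Gibbs states at any temperature in polynomial time

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bakshi, Liu, Moitra, and Tang showed that a local Hamiltonian can be learned efficiently from copies of its Gibbs state at any constant temperature. We ask what can be learned when the copies come, unlabeled, from $r$ different Hamiltonians on a lattice. For constant $r$ and any constant temperature, we give an algorithm that runs in time $\mathrm{poly}(m,1/\varepsilon)$, where $m$ is the number of terms. With no assumption on the mixture, it recovers each component of weight at least $\varepsilon$ to precision $\varepsilon$ on all but $\mathrm{polylog}(1/\varepsilon)$ coefficients. Some exceptions are unavoidable. If every two components differ by $\varepsilon$ on $\mathrm{polylog}(1/\varepsilon)$ coefficients, we recover all coefficients and the mixing weights. The terms need not commute and correlations need not decay.

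Our main tool is a quasi-local operator that reads off one Hamiltonian coefficient. Expectations of such operators multiply across distant locations, even in a Gibbs state with long-range order.

## 1 Introduction

Algorithms for learning a Hamiltonian from its Gibbs state consume many copies of that state, and assume that one Hamiltonian produced them all. We remove this assumption. Let $E_1,\dots,E_m$ be known local Pauli operators on a lattice. For $\lambda\in[-1,1]^m$, write
$$H(\lambda)=\sum_a\lambda_aE_a,\qquad \rho_\lambda=\frac{e^{-\beta H(\lambda)}}{\operatorname{tr}e^{-\beta H(\lambda)}}.$$

**Problem (Learning a mixture of Gibbs states).** We are given $r$, $\beta$, the terms $E_a$, and copies of
$$\rho=\sum_{j=1}^r w_j\,\rho_{\lambda^j},$$
where $\lambda^1,\dots,\lambda^r\in[-1,1]^m$ and the probability vector $w$ are unknown. Estimate the $\lambda^j$ and $w_j$, up to relabeling.

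**Motivation.** A mixture arises whenever a device switches between operating points from one run to the next without the experimenter's knowledge. One Hamiltonian prepared at several unknown temperatures is a special case.

The problem is also suggested by the constraints on which Bakshi, Liu, Moitra, and Tang [BLMT24] base their algorithm:
$$\operatorname{tr}\big(Qe^{-\beta H}Pe^{\beta H}\rho\big)=\operatorname{tr}(PQ\rho).\tag{1}$$
These are linear in $\rho$, and they remain true when $Q$ is multiplied by a distant operator. So one should be able to multiply a constraint for $H_1$ at one location by a constraint for $H_2$ at another. The product should hold for both Gibbs states, and hence for every mixture of the two.

**Prior work.** For a single Hamiltonian, polynomially many copies suffice [AAKS21]. Efficient algorithms were found at high temperature [HKT22] and then at every constant temperature [BLMT24, Nar24]. On lattices, near-optimal algorithms are now known [CAN25], and they extend to metastable states [Ber26, WYC26, Yan26]. Wang, Ye, and Chen [WYC26] allow the state to change between copies, provided the Hamiltonian stays the same. We know of no efficient algorithm for a mixture of two Gibbs states of general noncommuting lattice Hamiltonians.

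Classically, mixtures of product distributions can be learned efficiently [FOS08, CM19]. Mixtures of graphical models have been reduced to that case, under nondegeneracy assumptions, by conditioning on separating sets of variables [AHHK12, GMRS23]. Noncommuting Gibbs states do not admit this reduction, since measuring the neighbors of a qubit does not decouple it from the rest.

**Question 1.** *Do products of the constraints (1) identify the Hamiltonians in a mixture, and can we find them in polynomial time?*

### 1.1 Our results

We answer both parts positively. Throughout, the lattice dimension $D$, the interaction range $R$, the inverse temperature $\beta>0$, and $r$ are constants. Implicit constants and the degrees of polynomials may depend on them. We take $\varepsilon\in(0,1/2)$.

**Theorem 1.1 (Learning an arbitrary mixture).** There is a quantum algorithm that uses $\mathrm{poly}(m,1/\varepsilon)$ time and copies of $\rho$, and outputs $\sigma^1,\dots,\sigma^r\in[-1,1]^m$ such that the following holds with probability at least $0.99$. For every $j$ with $w_j\ge\varepsilon$, there is a $k$ such that $|\sigma^k_a-\lambda^j_a|\le\varepsilon$ for all but $N(\varepsilon)=O(\log^{7D+1}(1/\varepsilon))$ terms $a$.

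The number of exceptions does not depend on the size of the system. A mild separation removes them.

**Theorem 1.2 (Learning a separated mixture).** There is an $N'(\varepsilon)=O(\log^{9D+1}(1/\varepsilon))$ with the following property. Suppose all $w_j\ge\varepsilon$, and every two of the $\lambda^j$ differ by at least $\varepsilon$ on at least $N'(\varepsilon)$ terms. Then with $\mathrm{poly}(m,1/\varepsilon)$ time and copies we can estimate every $\lambda^j_a$ and every $w_j$ to error $\varepsilon$, up to relabeling, with probability at least $0.99$.

This hypothesis allows all the components to lie within trace distance $\varepsilon\cdot\mathrm{polylog}(1/\varepsilon)$ of one another. It therefore covers mixtures whose copies no measurement could sort by component.

**Corollary 1.3 (Learning the state).** Suppose all $w_j\ge\varepsilon$ and $\|\lambda^j-\lambda^k\|_2\ge C\log^{5D}(m/\varepsilon)$ for $j\ne k$, where $C$ is a large constant. Then in time $\mathrm{poly}(m,1/\varepsilon)$ we can find, with probability at least $0.99$, a mixture of $r$ Gibbs states within $\varepsilon$ of $\rho$ in trace norm.

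**Remark 1.4 (On exceptions).** The standard moment-matching example shows that Theorem 1.1 needs $N(\varepsilon)\ge r-1$ for small $\varepsilon$. Take $2r-2$ noninteracting qubits in a uniform field. Let $\rho_0,\dots,\rho_{2r-1}$ be such Gibbs states with equally spaced magnetizations. Then $\rho_i$ is a polynomial in $i$ of degree $2r-2$, so $\sum_i(-1)^i\binom{2r-1}{i}\rho_i=0$. The even and odd indices thus give two $r$-component mixtures with the same state. An output that is correct for both uses one vector for two different fields, so it misses one of them on at least $r-1$ terms.

**Remark 1.5 (On temperature).** The components may have different unknown inverse temperatures $\beta_j\le\beta$, since $\beta_j/\beta$ can be absorbed into $\lambda^j$.

**Remark 1.6 (On limitations).** Our exponents are large and grow with $r$ and $\beta$. We use the polynomial growth of the lattice, so unlike [BLMT24] we do not treat expanders. Without separation, we prove no guarantee in trace distance.

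### 1.2 Technical overview

**Reading off a coefficient.** Suppose each term $a$ had an operator with expectation $\lambda_a$ in $\rho_\lambda$, and that expectations of distant operators multiplied. Then we could evaluate moments of the mixing distribution. The first property fails because local expectations depend on the surroundings. The second fails at low temperature because of long-range correlations.

We obtain approximate versions of both. Given a guess $\mu$ for $\lambda$, we build from (1) an operator of the form
$$(\mu_a-\lambda_a)I+K+(\text{null}),$$
which we call a probe. The null part has almost zero expectation in $\rho_\lambda$, even when multiplied by an arbitrary distant operator. The remainder $K$ is small in *operator norm*, relative to the local error of the guess. Scalars and operator-norm bounds are unaffected by correlations, so probes multiply.

**Canceling the other components.** A probe whose guess is $\lambda^k$ removes component $k$ from any product in which it appears. To study component $j$, we place such probes at *anchors*, which are terms where $\lambda^k$ and $\lambda^j$ differ. One more probe then reads any chosen coefficient of $\lambda^j$.

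**Breaking the circularity.** To cancel a component, we must already know it near the anchors. Guessing it there to full precision would take superpolynomial time. We instead halve the error of one component at a time. We show that some component can always be improved almost everywhere, given $O(1)$ bits of advice about the neighborhoods of the anchors. There are $O(\log(1/\varepsilon))$ steps, so we can try all advice strings. The difficulty is that the weights, the current errors, and the distances between components may all have different scales. We handle this by canceling more distant components with higher multiplicity.

**Selecting the answer.** This produces a polynomially long list of candidates. We cannot compute their likelihoods. We choose $r$ of them whose product constraints hold outside a small set of terms.

### 1.3 Further related work

**Hamiltonian learning.** Our probe is a variant of the identifiability observable of Chen, Anshu, and Nguyen [CAN25]. The auxiliary reference Hamiltonian and the min–max rule for halving the error are also theirs. Yang [Yan26] combines a Pauli twirl with a filter that preserves commutators in operator norm, as we do. What we add is a decomposition that remains valid next to arbitrary distant operators, and the resulting product formula. Expressing thermal correlations through real-time commutators, as in Lemma 4.3, is a technique used in [Has04, KS22].

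**Mixture models.** Multiplying one annihilator per component is the idea behind Prony's method and generalized PCA [VMS05]. Liu and Moitra [LM21] isolate the components of a Gaussian mixture in a similar way, using differential operators.

## 2 Background

The letters $C,c$ denote positive constants that depend only on $D,R,\beta,r$ and may change between occurrences. We write $\|\cdot\|$ for the operator norm and $[H,X]_k$ for the $k$-fold nested commutator.

### 2.1 Hamiltonians on a lattice

The qubits occupy points of $\mathbb Z^D$, with the $\ell_\infty$ distance. The terms $E_a$ are distinct non-identity Pauli operators whose supports have diameter at most $R$ and cover all qubits. Fix a qubit $x_a$ in the support of each $E_a$, and let $\operatorname{dist}(a,b)$ be the distance between $x_a$ and $x_b$. At most $\operatorname{vol}(\ell)=O((1+\ell)^D)$ terms lie within distance $\ell$ of any term. In particular,
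$$\sum_b e^{-c\operatorname{dist}(a,b)}=O(1)\quad\text{for every constant }c>0.\tag{2}$$
An operator is *$\ell$-far from $a$* if it is supported at distance more than $\ell$ from $x_a$. Let $\mathcal P_a$ be the set of Pauli operators supported within distance $R$ of $x_a$, including the identity.

The vectors $\lambda,\mu,\nu$ always lie in $[-1,1]^m$. Write $\langle X\rangle_\lambda=\operatorname{tr}(\rho_\lambda X)$, and $\tau^\lambda_z(X)=e^{izH(\lambda)}Xe^{-izH(\lambda)}$ for $z\in\mathbb C$. In this notation (1) is the KMS condition $\langle YX\rangle_\lambda=\langle X\tau^\lambda_{i\beta}(Y)\rangle_\lambda$. It implies that, for all $X,Y,S$,
$$\big\langle\big(YX-X\tau^\lambda_{i\beta}(Y)\big)S\big\rangle_\lambda=\big\langle X\,[S,\tau^\lambda_{i\beta}(Y)]\big\rangle_\lambda.\tag{3}$$

### 2.2 Locality bounds

**Fact 2.1 (Lieb–Robinson bound [LR72, HK06]).** There is a constant $v_{\rm LR}$ such that, if $X$ and $S$ have supports at distance at least $\ell$ and $t\in\mathbb R$, then
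$$\|[\tau_t^\lambda(X),S]\|\le C\,|\operatorname{supp}X|\,\|X\|\|S\|\,e^{v_{\rm LR}|t|-\ell}.$$

**Fact 2.2 (Short imaginary times).** There is a constant $c_0\in(0,1]$ such that $\|\tau^\lambda_z(P)\|\le2$ for all $P\in\mathcal P_a$ and $|\operatorname{Im}z|\le c_0$.

This follows from the usual cluster count [BLMT24, Section 2.4]. The $i$th term in a nonzero nested commutator with $P$ can be chosen in $O(i)$ ways, so $\|[H(\lambda),P]_k\|\le C^kk!$. Summing the Taylor series handles imaginary $z$, and real-time evolution preserves norms.

**Definition 2.3 (Local norm).** Let $\kappa=\min\{1/4,\,1/(2\beta v_{\rm LR})\}$. For $v\in\mathbb R^m$, define
$$\|v\|_a=\max_b\,e^{-\kappa\operatorname{dist}(a,b)}|v_b|.$$

Let $P\in\mathcal P_a$ and let $S$ be $\ell$-far from $a$. Interpolating Fact 2.1 with the trivial bound gives the first inequality below. Summing it over terms with (2) gives the second.
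$$\|[\tau^\lambda_t(P),S]\|\le Ce^{|t|/\beta-2\kappa\ell}\|S\|,\qquad \|[H(v),\tau^\lambda_t(P)]\|\le Ce^{|t|/\beta}\|v\|_a.\tag{4}$$

## 3 A flat smoothing of local operators

The operator $e^{-\beta H}Pe^{\beta H}$ in (1) can have enormous norm. The flat polynomials of [BLMT24] control it against the Gibbs state of $H$. In a mixture it also meets the other components, so we need control in operator norm. We get this by changing $P$ slightly.

**Definition 3.1 (Smoothed Pauli operators).** For a bandwidth $\Lambda\ge1$, let
$$f(t)=e^{-t^2}\frac{\sin\Lambda t}{\pi t},\qquad P^\lambda(z)=\int_{\mathbb R}f(t-z)\,\tau^\lambda_t(P)\,dt.$$

We have $P^\lambda(z)=\tau^\lambda_z(P^\lambda(0))$ for real $z$, and hence for all $z$, since both sides are entire.

**Lemma 3.2 (Properties of the smoothing).** There is a $G=e^{O(\Lambda)}$ such that the following hold for $P\in\mathcal P_a$ and $|\operatorname{Im}z|\le2\beta$.

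- (a) $\|P^\lambda(z)\|\le\int|f(t-z)|\,dt\le G$.
- (b) $\|[P^\lambda(z),S]\|\le Ge^{|\operatorname{Re}z|/\beta-2\kappa\ell}\|S\|$ whenever $S$ is $\ell$-far from $a$.
- (c) $\|P^\lambda(z)-P^\mu(z)\|\le Ge^{|\operatorname{Re}z|/\beta}\|\lambda-\mu\|_a$.
- (d) $\|P^\lambda(0)-P\|\le Ce^{-c\Lambda}$, and $\|[H(v),P^\lambda(0)-P]\|\le Ce^{-c\Lambda}\|v\|_a$ for all $v\in\mathbb R^m$.

*Proof.* We have $|f(t+iy)|\le\Lambda e^{\Lambda|y|+y^2-t^2}$. This gives (a), and together with (4) it gives (b). Next,
$$\tfrac{d}{ds}\,\tau^\lambda_{t-s}\tau^\mu_s(P)=i\,\tau^\lambda_{t-s}\big([H(\mu-\lambda),\tau^\mu_s(P)]\big).$$
So (4) gives $\|\tau^\lambda_t(P)-\tau^\mu_t(P)\|\le Ce^{|t|/\beta}\|\lambda-\mu\|_a$. Integrating against $|f(t-z)|$ proves (c).

For (d), let $\phi(z)=e^{-z^2}\tau_z^\lambda(P)$. By Fact 2.2, $\|\phi(t+iy)\|\le2e^{1-t^2}$ for $|y|\le c_0$. Shifting the contour,
$$P^\lambda(0)=\int_{\operatorname{Im}z=-c_0}\frac{e^{i\Lambda z}-e^{-i\Lambda z}}{2\pi iz}\,\phi(z)\,dz.$$
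The part with $e^{-i\Lambda z}$ has norm $O(e^{-c_0\Lambda})$. Move the other part to $\operatorname{Im}z=c_0$. This picks up the residue $\phi(0)=P$ and leaves an integral of norm $O(e^{-c_0\Lambda})$, which proves the first bound.

Consequently $\|[E_b,P^\lambda(0)-P]\|\le Ce^{-c_0\Lambda}$. By Fact 2.1, the same quantity is at most $C\Lambda e^{-\operatorname{dist}(a,b)}$. Take the geometric mean of these bounds, multiply by $|v_b|\le e^{\operatorname{dist}(a,b)/4}\|v\|_a$, and sum using (2). ∎

## 4 Translating between coefficients and observables

### 4.1 Null operators

Fix a term $a$ and a vector $\lambda$. The constants in the next definition are uniform in all parameters other than $D,R,\beta$. They will be weakened only a bounded number of times.

**Definition 4.1 (Localized and null operators).** An operator $X$ is *localized* if $\|X\|\le e^{C\Lambda}$ and
$$\|[X,S]\|\le e^{C\Lambda-c\ell}\|S\|$$
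for every $\ell\ge0$ and every $S$ that is $\ell$-far from $a$. It is *null* if, for all such $\ell$ and $S$,
$$|\langle XS\rangle_\lambda|\le e^{C\Lambda-c\ell}\|S\|.$$
We write $X\equiv Y$ if $X-Y$ is null.

The *truncation* of $X$ to radius $\ell$ is the average of $UXU^\dagger$ over Haar-random unitaries $U$ that are $\ell$-far from $a$. It is supported within distance $\ell$ of $x_a$ and has norm at most $\|X\|$. If $X$ is localized, its truncation is within $e^{C\Lambda-c\ell}$ of $X$.

**Lemma 4.2 (Closure).** If $X,Y$ are localized and $v\in[-2,2]^m$, then $X+Y$, $XY$, and $[H(v),X]$ are localized.

*Proof.* The first two claims are immediate. For the third, $\|[E_b,X]\|\le e^{C\Lambda-c\operatorname{dist}(a,b)}$. By (2), this bounds the norm of $[H(v),X]$. It also shows that the terms with $\operatorname{dist}(a,b)>\ell-R$ contribute at most $e^{C\Lambda-c\ell}$ to that norm. Each of the at most $\operatorname{vol}(\ell)$ other terms commutes with $S$, so it satisfies $[[E_b,X],S]=[E_b,[X,S]]$. ∎

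The next lemma says that a Gibbs state remains locally stationary after we insert a distant operator.

**Lemma 4.3 (Time derivatives are null).** If $Y$ is localized, then $[H(\lambda),Y]\equiv0$.

*Proof.* We drop $\lambda$ from the notation. Let $S$ be $\ell$-far from $a$, with $\|S\|=1$. Write $\langle\tau_t(Y)S\rangle=\sum_\omega y_\omega e^{i\omega t}$, a finite sum over real $\omega$. Then $\langle[H,Y]S\rangle=\sum_\omega\omega y_\omega$. The KMS condition gives $\langle S\tau_t(Y)\rangle=\sum_\omega y_\omega e^{\beta\omega}e^{i\omega t}$. So for the localized operator $Y'=Y+2[H,Y]_2+[H,Y]_4$,
$$J(t):=\langle[\tau_t(Y'),S]\rangle=\sum_\omega y_\omega(1+\omega^2)^2(1-e^{\beta\omega})e^{i\omega t}.$$
The function $\omega/\big((1+\omega^2)^2(1-e^{\beta\omega})\big)$ is analytic and $O((1+|\omega|)^{-3})$ on the strip $|\operatorname{Im}\omega|\le\min\{1/2,\pi/\beta\}$. Hence on $\mathbb R$ it equals $\int k(t)e^{i\omega t}dt$ for some $k$ with $|k(t)|\le Ce^{-c|t|}$. Therefore
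$$\langle[H,Y]S\rangle=\int k(t)J(t)\,dt.$$
For $|t|\le\ell/(4v_{\rm LR})$, truncating $Y'$ to radius $\ell/2$ and applying Fact 2.1 gives $|J(t)|\le e^{C\Lambda-c\ell}$. For larger $|t|$, use $|J(t)|\le e^{C\Lambda}$ and the decay of $k$. ∎

### 4.2 Constructing a probe

Let $A$ be a single-qubit Pauli operator at $x_a$ that anticommutes with $E_a$. For $P\in\mathcal P_a$, put $\bar P=PAE_a$. This is an element of $\mathcal P_a$ times a phase, so Lemma 3.2 applies to it. For uniformly random $P\in\mathcal P_a$,
$$\tfrac12\,\mathbb E_P\,\bar P\,[H(v),A]\,P=v_aI.\tag{5}$$
Indeed, $\frac12[H(v),A]$ is the sum of $v_bE_bA$ over the terms $E_b$ that anticommute with $A$, all of which lie in $\mathcal P_a$. The operator $AE_aE_bA$ is the identity if $b=a$ and is traceless otherwise. Averaging over conjugation by $P$ keeps only the identity.

**Definition 4.4 (Probe).** Let $z_\pm=u\pm i\beta/2$, and set
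$$h(u)=\frac{\pi}{2\beta}\operatorname{sech}^2\frac{\pi u}{\beta},\qquad Q^\nu(z)=\tfrac12\,\mathbb E_P\,P^\nu(z-i\beta)\,\bar P^\nu(z).$$
The *probe* at $a$ with *guess* $\mu$ and *reference* $\nu$ is
$$O_a(\mu;\nu)=\frac1\beta\int_{\mathbb R}h(u)\Big(A^\mu(z_-)\,Q^\nu(z_+)-Q^\nu(z_+)\,A^\mu(z_+)\Big)\,du.$$

The integrand is a constraint of the form (1) for $H(\mu)$. The reference only selects the operator against which the constraint is tested.

**Theorem 4.5 (A probe is nearly a scalar).** Let $\eta\in(0,1/2]$, which we call the *sharpness*. For suitable $\Lambda=O(\log(1/\eta))$ and $\Gamma=\Gamma(\eta)=\eta^{-O(1)}$, and all $\lambda,\mu,\nu$,
$$O_a(\mu;\nu)\equiv(\mu_a-\lambda_a)I+K,\qquad \|K\|\le\big(\eta+\Gamma\|\nu-\lambda\|_a\big)\|\mu-\lambda\|_a.$$
Both $O_a(\mu;\nu)$ and $K$ are localized.

*Proof.* Since $h(u)\le Ce^{-2\pi|u|/\beta}$, we have $\int h(u)e^{2|u|/\beta}du=O(1)$. All the bounds of Lemma 3.2 used below can therefore be integrated against $h$. In particular, parts (a) and (b) show that the probe is localized. Put $v=\mu-\lambda$.

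*The correct reference.* First let $\nu=\lambda$, and define $\Phi(z)=Q^\lambda(z)A^\mu(z)$. We have $Q^\lambda(z_+)=\tau^\lambda_{i\beta}(Q^\lambda(z_-))$. Apply (3) with $Y=Q^\lambda(z_-)$ and $X=A^\mu(z_-)$, and bound its right side by Lemma 3.2(a,b). This gives
$$O_a(\mu;\lambda)\equiv\frac1\beta\int h(u)\big(\Phi(z_-)-\Phi(z_+)\big)\,du=-i\,\Phi'(0).$$
To verify the equality, note that $\Phi$ is a finite sum of functions $e^{i\omega z}$ with real $\omega$ and matrix coefficients. For each such function both sides equal $\omega$, because
$$\int h(u)e^{i\omega u}du=\frac{\beta\omega/2}{\sinh(\beta\omega/2)}.$$
Differentiating $\Phi$ directly,
$$-i\,\Phi'(0)=[H(\lambda),\Phi(0)]+Q^\lambda(0)\,[H(v),A^\mu(0)].$$
The first summand is null by Lemma 4.3. In the second, apply (3) with $Y=P^\lambda(-i\beta)$ to move this factor to the right. We obtain
$$O_a(\mu;\lambda)\equiv\tfrac12\,\mathbb E_P\,\bar P^\lambda(0)\,[H(v),A^\mu(0)]\,P^\lambda(0)=:v_aI+K_1.$$
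The operator $K_1$ is localized by Lemma 4.2. Compare with (5), using Lemma 3.2(d) and $\|[H(v),A]\|\le C\|v\|_a$. This gives $\|K_1\|\le Ce^{-c\Lambda}\|v\|_a$, which is at most $\eta\|v\|_a$ for a suitable $\Lambda=O(\log(1/\eta))$.

*A general reference.* Let $X_u=Q^\nu(z_+)-Q^\lambda(z_+)$. By Lemma 3.2(a,c), $\|X_u\|\le G^2e^{|u|/\beta}\|\nu-\lambda\|_a$. We have
$$O_a(\mu;\nu)-O_a(\mu;\lambda)=\frac1\beta\int h(u)\big(A^\mu(z_-)X_u-X_uA^\mu(z_+)\big)\,du.$$
With $A^\lambda$ in place of $A^\mu$, this integral is null by (3). So the difference is equivalent to the operator $K_2$ obtained by replacing $A^\mu$ with $A^\mu-A^\lambda$. By Lemma 3.2, $K_2$ is localized and $\|K_2\|\le CG^3\|\nu-\lambda\|_a\|v\|_a$. Take $K=K_1+K_2$. ∎

### 4.3 Multiplying probes

We enlarge $\Gamma=\eta^{-O(1)}$ so that it exceeds $1$ and all the prefactors $e^{C\Lambda}$ above, including those for $(\mu_a-\lambda_a)I+K$.

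**Definition 4.6 (Readings).** The probe $O_a(\mu;\nu)$ *reads $y\pm\varrho$ on $\lambda$* if
$$|\mu_a-\lambda_a-y|+\big(\eta+\Gamma\|\nu-\lambda\|_a\big)\|\mu-\lambda\|_a\le\varrho.$$

Since $\|\nu-\lambda\|_a\le2$, we have for every reference that
$$O_a(\mu;\nu)\ \text{ reads }\ 0\pm4\Gamma\|\mu-\lambda\|_a\ \text{ on }\lambda.\tag{6}$$

**Theorem 4.7 (Product formula).** Let $O_1,\dots,O_s$ be probes of sharpness $\eta$ at terms that are pairwise more than $L$ apart. Suppose $O_i$ reads $y_i\pm\varrho_i$ on $\lambda$. Let $S$ be $L$-far from all these terms, with $\|S\|\le1$. Then
$$\Big|\langle O_1\cdots O_sS\rangle_\lambda-\langle S\rangle_\lambda\prod_iy_i\Big|\le\prod_i(|y_i|+\varrho_i)-\prod_i|y_i|+Cs^2\Gamma^se^{-cL}.$$

We call the last term the *locality error*.

*Proof.* By Theorem 4.5, $O_i\equiv\tilde O_i$ for a localized $\tilde O_i$ with $\|\tilde O_i-y_iI\|\le\varrho_i$. Replacing each $O_i$ by $\tilde O_i$ changes the expectation by
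$$\sum_i\big\langle\tilde O_1\cdots\tilde O_{i-1}(O_i-\tilde O_i)O_{i+1}\cdots O_sS\big\rangle_\lambda.$$
In the $i$th summand, truncate each factor of index $i'\ne i$ to radius $L/2$ around its own term. These factors are now $L/2$-far from the $i$th term. Commute $O_i-\tilde O_i$ to the front, using that it is localized, and then use that it is null. Each of these $O(s)$ steps costs $O(\Gamma^se^{-cL})$. Finally, expanding the product shows that
$$\Big\|\prod_i\tilde O_i-\prod_iy_i\cdot I\Big\|\le\prod_i(|y_i|+\varrho_i)-\prod_i|y_i|.\qquad∎$$

## 5 Accessing the mixture: the quantum piece

We use the copies of $\rho$ only through the following lemma.

**Lemma 5.1 (Estimating products of probes).** Let $F$ be a product of $O(1)$ probes with known parameters, each of sharpness at least $\eta$. We can estimate $\operatorname{tr}(\rho F)$ to error $\zeta$, with failure probability $\delta$, using $\mathrm{poly}(m,1/\eta,1/\zeta)\log(1/\delta)$ time and copies.

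*Proof.* By Definitions 3.1 and 4.4, $F$ is an integral of unitaries over $O(1)$ real variables. The weights are explicit and have total magnitude $\eta^{-O(1)}$. Each unitary is a product of $O(1)$ Pauli operators evolved in real time under known Hamiltonians.

The weights decay exponentially, so we may cut off all variables at $O(\log(1/(\eta\zeta)))$. The integrand has polynomially bounded derivatives, so we may discretize on a grid of polynomial size. Sample a grid term with probability proportional to the magnitude of its weight. Implement its controlled unitary by Hamiltonian simulation [Llo96], and run a Hadamard test on a fresh copy of $\rho$. Hoeffding's inequality, applied to the real and imaginary parts, gives the claim. ∎

Our algorithms make polynomially many estimates. By a union bound, we assume from now on that all of them meet their stated accuracy.

## 6 Algorithm and analysis

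Until Section 9, all probes have the same constant sharpness. We set
$$s_*=2^{r^2},\qquad\eta=\frac1{1000s_*},\qquad\Gamma=\Gamma(\eta),\qquad\gamma=\frac{\eta}{r(40\Gamma)^{s_*}}.$$
Note that $(1+13\eta)^{s_*}\le1.02$. We may assume that $\varepsilon$, and the working accuracy $\xi$ below, are smaller than any given constant.

Given $\xi$, choose $L=O(\log(1/\xi))$ so that $2e^{-\kappa L}\le\xi^4$ and the locality error for up to $s_*$ probes is at most $\xi^{6s_*}$. We make all estimates to error $\xi^{6s_*}$.

**Lemma 6.1 (Listing candidates).** In time $\mathrm{poly}(m,1/\xi)$ we can compute a list $\mathcal L\subset[-1,1]^m$ with the following property. There is a set $B_0$ of $O(\log^{5D+1}(1/\xi))$ terms such that, for each $k$ with $w_k\ge\xi$, some $\mu^k\in\mathcal L$ satisfies $\|\mu^k-\lambda^k\|_a\le\xi$ for all $a\notin B_0$.

If $r=1$, then $B_0$ is empty, the algorithm identifies $\mu^1$, and it estimates only single probes.

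A *test* is a product of between $r$ and $2r$ probes at terms pairwise more than $L$ apart, with all guesses and references in $\mathcal L$. It is a test *against* $(\sigma^1,\dots,\sigma^r)$ if these are its first $r$ guesses.

> **Algorithm 6.2 (Learning a mixture).**
>
> 1. Set $\xi=\varepsilon^{2r+3}$ and compute $\mathcal L$ by Lemma 6.1.
> 2. Estimate $\operatorname{tr}(\rho F)$ for every test $F$. Say that $F$ *fires* if its estimate has magnitude greater than $\varepsilon^{2r+2}$.
> 3. For each $\sigma\in\mathcal L^r$, greedily find a maximal family of firing tests against $\sigma$ that use pairwise disjoint sets of terms.
> 4. Output a $\sigma$ whose family is smallest.

**Lemma 6.3 (Selecting candidates).** If $\mathcal L$ is as in Lemma 6.1, then the output satisfies the conclusion of Theorem 1.1.

*Proof of Theorem 1.1.* There are $(m|\mathcal L|)^{O(r)}$ tests and tuples, so the algorithm runs in polynomial time by Lemmas 5.1 and 6.1. It is correct by Lemma 6.3. ∎

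**Finding anchors.** The error of a probe is relative to the local norm. An anchor must therefore be a term where a difference vector is nearly as large as it is anywhere nearby. Such terms exist once we discard a small set, which appears only in the analysis.

**Lemma 6.4 (Anchors exist).** Let $d,s=O(1)$, $v^1,\dots,v^d\in[-2,2]^m$, $B\subseteq[m]$, $\zeta\in(0,1/2)$, and $W\ge1$. There are a set $\mathcal X\supseteq B$, scales $g_1,\dots,g_d\in(\zeta/2,1]$, and $s$ anchor terms for each $i$ with $g_i>\zeta$, such that:

- (a) $|v^i_a|\le2g_i$ for all $i$ and all $a\notin\mathcal X$;
- (b) $|v^i_b|>g_i$ at each anchor $b$ of $i$;
- (c) all anchors are at distance more than $W$ from each other and from $\mathcal X$;
- (d) $O\big((|B|+W^D\log\frac1\zeta)(W\log\frac1\zeta)^D\big)$ terms lie within distance $W$ of $\mathcal X$.

*Proof.* Let $M=ds\operatorname{vol}(W)$. Start with $\mathcal X=B$ and all $g_i=1$. Call $i$ deficient if $g_i>\zeta$ and fewer than $M$ terms with $|v^i_a|>g_i$ are farther than $W$ from $\mathcal X$. While some $i$ is deficient, add all terms with $|v^i_a|>g_i$ to $\mathcal X$ and halve $g_i$.

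This preserves (a) and stops after $t=O(\log(1/\zeta))$ steps. By induction, $\mathcal X$ is then covered by $|B|+tM$ balls of radius $tW$, which gives (d). No $i$ is deficient at the end. We can therefore choose the anchors greedily, since each choice excludes at most $\operatorname{vol}(W)$ terms. ∎

At an anchor, a probe has nearly the same nonzero reading on all components close to a target $\lambda^j$.

**Lemma 6.5 (Readings at an anchor).** Let $0<g\le1$ and $y=\alpha_b-\lambda^j_b$. Suppose
$$|y|\ge g/2,\qquad\|\alpha-\lambda^j\|_b\le2.5g,\qquad\|\nu-\lambda^j\|_b\le\gamma,\qquad\|\lambda-\lambda^j\|_b\le2\gamma g.$$
Then $O_b(\alpha;\nu)$ reads $y\pm13\eta|y|$ on $\lambda$.

*Proof.* The expression in Definition 4.6 is at most $2\gamma g+(\eta+3\Gamma\gamma)\cdot3g\le6.5\eta g\le13\eta|y|$. ∎

## 7 A proof that the list is good (Lemma 6.1)

### 7.1 The search tree

A *configuration* consists of vectors $\mu^1,\dots,\mu^r\in[-1,1]^m$ and claimed errors $\delta_1,\dots,\delta_r$. Initially $\mu^k=0$ and $\delta_k=1$.

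For a term $a$, define the net $\mathcal N_a^k$ as follows. To each coordinate of $\mu^k$ within distance $\kappa^{-1}\log(\gamma^{-r})$ of $a$, add an integer multiple of $\gamma^r\delta_k$ of magnitude at most $\delta_k$. Then clip to $[-1,1]$. This gives $O(1)$ vectors.

An *anchor table* assigns $s_*$ terms to each of some pairs $\{j,k\}$, with all assigned terms pairwise more than $2L$ apart. Given a table, we allow two kinds of moves.

**Copying.** Choose $j\ne k$, set $\mu^k\leftarrow\mu^j$, and halve $\delta_k$.

**Refining.** Choose:

- a target $j$ and a number $p\in\{1,2^r,\dots,2^{r(r-1)}\}$;
- distinct components $k_1,\dots,k_f\ne j$ whose pairs with $j$ appear in the table;
- for each anchor $b$ of each pair $\{j,k_i\}$, a guess $\alpha^b\in\mathcal N^{k_i}_b$ and a reference $\nu^b\in\mathcal N^j_b$.

Give $k_i$ the multiplicity $s_{k_i}=2^{i-1}p$. For each term $a$, take the first $s_{k_i}$ anchors of each pair $\{j,k_i\}$ that are more than $L$ from $a$. There are enough, since at most one anchor is within $L$ of $a$. Let $F_a$ be the product of $O_b(\alpha^b;\nu^b)$ over these anchors. It has fewer than $s_*$ factors. Compute estimates $M_a(\alpha,\nu)$ of $\operatorname{tr}(\rho F_aO_a(\alpha;\nu))$, and let
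$$\hat\alpha^a\in\arg\min_{\alpha\in\mathcal N^j_a}\ \max_{\nu\in\mathcal N^j_a}|M_a(\alpha,\nu)|.\tag{7}$$
Simultaneously for all $a$, set $\mu^j_a\leftarrow\hat\alpha^a_a$. Then halve $\delta_j$.

The algorithm tries every anchor table and every sequence of at most $T=\lceil r\log_2(2/\xi^2)\rceil$ moves. It lists all vectors $\mu^k$ that it encounters. There are $m^{O(1)}$ tables and $O(1)$ choices per move, so the running time is $\mathrm{poly}(m,1/\xi)$.

### 7.2 Some move makes progress

Apply Lemma 6.4 to the differences $\lambda^j-\lambda^k$, with $B=\emptyset$, $s=s_*$, $\zeta=\xi^3$, and $W=(T+1)L$. This gives a set $\mathcal X$, scales $g_{jk}$, and an anchor table. We follow the search with this table.

Call a term *$t$-clean* if it is farther than $tL$ from $\mathcal X$. All anchors are $(T+1)$-clean. A configuration is *valid at time $t$* if, for all $k$, we have $\delta_k\ge\xi^2/2$ and $|\mu^k_a-\lambda^k_a|\le\delta_k$ at every $t$-clean term $a$. The initial configuration is valid at time $0$.

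Suppose a configuration is valid at time $t$ and $a$ is $(t+1)$-clean. Terms within distance $L$ of $a$ are $t$-clean. The others contribute at most $\xi^4\le\min\{\gamma^r\delta_k,2g_{jk}\}$ to the local norms below. It follows that:

- **(N1)** $\|\lambda^j-\lambda^k\|_a\le2g_{jk}$;
- **(N2)** every $\alpha\in\mathcal N^k_a$ has $\|\alpha-\lambda^k\|_a\le2\delta_k$;
- **(N3)** some $\alpha\in\mathcal N^k_a$ has $\|\alpha-\lambda^k\|_a\le\gamma^r\delta_k$.

For (N3), round the coordinates that the net varies. The remaining coordinates have weight at most $\gamma^r$ in the local norm.

**Lemma 7.1 (Progress).** Suppose a configuration is valid at time $t\le T$, and some component has $w_k\ge\xi$ and $\delta_k>\xi$. Then some move halves a claimed error that is at least $\xi^2$, and gives a configuration valid at time $t+1$.

*Proof.* *Choosing the target.* For each of the $r+1$ exponents $s=1,2^r,\dots,2^{r^2}$, take a component maximizing $w_k\delta_k^s$. Some component $j$ is taken twice. Let $p$ be the smaller of two such exponents, and write $\delta=\delta_j$ and $g_k=g_{jk}$. Taking weighted geometric means gives
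$$w_k\delta_k^s\le w_j\delta^s\qquad\text{for all }k\text{ and all }s\in[p,2^rp].\tag{8}$$
By hypothesis $w_j\delta^p\ge\xi^{p+1}$. Hence $\delta\ge\xi^2$ and $w_j\delta\ge\xi^{s_*}$.

If some $k\ne j$ has $\delta_k\ge2\delta+4g_k$, then copying $\mu^j$ to $\mu^k$ works, by Lemma 6.4(a). So assume
$$\delta_k<2\delta+4g_k\qquad\text{for all }k\ne j.\tag{9}$$

*Choosing the refining move.* One of the $r$ intervals $[\gamma^{i+1}\delta,\gamma^i\delta)$, $0\le i<r$, contains none of the $r-1$ numbers $g_k$. Write it as $[\gamma\theta,\theta)$, and note that $\gamma^r\le\gamma\theta/\delta$. Call $k\ne j$ *far* if $g_k\ge\theta$. Call all other components *near*, including $j$.

Each far component has $g_k\ge\gamma^{r-1}\xi^2>\xi^3$, so its pair with $j$ has anchors. List the far components as $k_1,\dots,k_f$ in increasing order of $g_k$. Their multiplicities lie in $[p,2^rp]$ and satisfy
$$s_{k_i}\ge1+\sum_{i'<i}s_{k_{i'}}.\tag{10}$$
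At each anchor $b$ of a far component $k$, use (N3) to choose $\alpha^b$ and $\nu^b$ with
$$\|\alpha^b-\lambda^k\|_b\le\gamma\theta\delta_k/\delta,\qquad\|\nu^b-\lambda^j\|_b\le\gamma.\tag{11}$$
By (9) and $\theta\le\min\{\delta,g_k\}$, the first bound is at most $6\gamma g_k\le g_k/2$. So $y_b=\alpha^b_b-\lambda^j_b$ satisfies $|y_b|\ge g_k/2$, and $\|\alpha^b-\lambda^j\|_b\le2.5g_k$.

Fix a $(t+1)$-clean term $a$. Let $Z=\prod_by_b$, over the anchors used in $F_a$, and put
$$U=|Z|\sum_{l\text{ near}}w_l.$$
Then $U\delta\ge\xi^{5s_*}$. The estimation and locality errors in each $M_a(\alpha,\nu)$ therefore total at most $\eta U\delta$. We set them aside until the last step.

*The far components cancel.* Let $l$ be far, let $\alpha,\nu\in\mathcal N^j_a$, and put $x=g_l/\theta\ge1$. We apply (6) on $\lambda^l$ to each factor of $F_aO_a(\alpha;\nu)$.

- At an anchor $b$ of $l$, (11) bounds the radius of the reading by $8\Gamma|y_b|\cdot\gamma\delta_l/(x\delta)$.
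- At an anchor $b$ of another far component $k$, we have $\|\alpha^b-\lambda^l\|_b\le2.5g_k+2g_l$. The radius is at most $40\Gamma|y_b|\,x$ if $k$ precedes $l$, and at most $40\Gamma|y_b|$ otherwise.
- At $a$, we have $\|\alpha-\lambda^l\|_a\le2\delta+2g_l\le4\delta x$. The radius is at most $16\Gamma\delta x$.

By (10), the total power of $x$ in the product of these radii is not positive. So Theorem 4.7 and (8) bound the contribution of $l$ to $\operatorname{tr}(\rho F_aO_a(\alpha;\nu))$ by
$$w_l\,(40\Gamma)^{s_*}\,\gamma\,(\delta_l/\delta)^{s_l}\,|Z|\delta\ \le\ \frac\eta r\,w_j|Z|\delta.$$
The far components together contribute at most $\eta U\delta$.

*The near components agree.* Let $l$ be near. By (N1), $\lambda^l-\lambda^j$ has local norm at most $2\gamma\theta$ at $a$ and at every anchor. By Lemma 6.5, the probe at each anchor $b$ reads $y_b\pm13\eta|y_b|$ on $\lambda^l$.

By (N3), choose $\alpha^*\in\mathcal N^j_a$ with $\|\alpha^*-\lambda^j\|_a\le\gamma\delta$. Then $\|\alpha^*-\lambda^l\|_a\le3\gamma\delta$. By (N2), $\|\alpha-\lambda^l\|_a\le3\delta$ for every $\alpha\in\mathcal N^j_a$. Hence, on $\lambda^l$,
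$$O_a(\alpha^*;\nu)\text{ reads }0\pm\eta\delta,\qquad O_a(\alpha;\alpha^*)\text{ reads }(\alpha_a-\lambda^j_a)\pm7\eta\delta.$$

*Concluding.* Apply Theorem 4.7 to the near components, using $(1+13\eta)^{s_*}\le1.02$ and $|\alpha_a-\lambda^j_a|\le2\delta$. Add the far components and the errors set aside. For all $\alpha,\nu\in\mathcal N^j_a$, we get
$$|M_a(\alpha^*,\nu)|\le0.01\,U\delta,\qquad|M_a(\alpha,\alpha^*)|\ge U\big(|\alpha_a-\lambda^j_a|-0.05\,\delta\big).$$
The first inequality bounds the optimal value in (7). The second then gives $|\hat\alpha^a_a-\lambda^j_a|\le0.06\,\delta\le\delta/2$. ∎

*Proof of Lemma 6.1.* Apply Lemma 7.1 repeatedly. Each claimed error is halved at most $\log_2(2/\xi^2)$ times. So within $T$ moves we reach a valid configuration with $\delta_k\le\xi$ whenever $w_k\ge\xi$.

Let $B_0$ be the set of terms that are not $(T+1)$-clean. For $a\notin B_0$ we have $\|\mu^k-\lambda^k\|_a\le\delta_k$. Since $W=O(\log^2(1/\xi))$, Lemma 6.4(d) gives $|B_0|=O(\log^{5D+1}(1/\xi))$.

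If $r=1$, then $\mathcal X$ is empty and the only move is to refine with $F_a=I$. We output $\mu^1$ as soon as $\delta_1\le\xi$. ∎

## 8 A proof that selection succeeds (Lemma 6.3)

*Proof.* Let $\mu^k$ and $B_0$ be as in Lemma 6.1. When $w_k<\xi$, let $\mu^k\in\mathcal L$ be arbitrary. By (6) and Theorem 4.7, component $k$ contributes $O(\xi)$ to a test in either of two cases:
$$w_k<\xi,\qquad\text{or the test has a probe with guess }\mu^k\text{ at a term outside }B_0.\tag{12}$$

*Completeness.* Since $\xi=\varepsilon^{2r+3}$, every firing test against $(\mu^1,\dots,\mu^r)$ uses a term of $B_0$. The family for this tuple thus has at most $|B_0|$ tests, and so does the family for the output $\sigma$. Let $B_1$ be the set of terms used by the latter family. Then $|B_1|\le2r|B_0|$. By maximality, every firing test against $\sigma$ uses a term of $B_1$.

*Soundness.* Fix $j$ with $w_j\ge\varepsilon$. Apply Lemma 6.4 with $B=B_0\cup B_1$, $s=1$, $\zeta=\xi$, and $W=L$ to the vectors
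$$\sigma^k-\lambda^j\ \ (k\in[r]),\qquad\lambda^k-\lambda^j\ \ (k\ne j).$$
Call their scales $g'_k$ and $g_k$ respectively. The resulting set $\mathcal X$ has size $O(\log^{7D+1}(1/\varepsilon))$. At every anchor, each of these vectors has local norm at most twice its scale.

If some $g'_k\le\varepsilon/2$, then $\sigma^k$ is within $\varepsilon$ of $\lambda^j$ outside $\mathcal X$, as required. Suppose instead that all $g'_k>\varepsilon/2$. Choose $\theta=\gamma^i\varepsilon/2$, with $0\le i<r$, so that no $g_k$ lies in $[\gamma\theta,\theta)$. Call $k\ne j$ far if $g_k\ge\theta$, and call the other components near. Note that $\xi<\theta/2$.

Form a test against $\sigma$ from the following probes, all with reference $\mu^j$:

- for each $k\in[r]$, a probe with guess $\sigma^k$ at the anchor of $\sigma^k-\lambda^j$;
- for each far $k$ with $w_k\ge\xi$, a probe with guess $\mu^k$ at the anchor of $\lambda^k-\lambda^j$.

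The anchors avoid $B_0$, so by (12) the far components contribute $O(\xi)$. Lemma 6.5 applies to each probe, with $g=g'_k$ or $g=g_k$, on every near component. The center $y$ of the reading does not depend on that component, and $|y|\ge\theta/2$. By Theorem 4.7, the estimate for this test has magnitude at least
$$0.98\,\varepsilon\,(\theta/2)^{2r}-O(\xi)\ \ge\ c\,\varepsilon^{2r+1}.$$
So the test fires. But its terms avoid $B_1$, a contradiction. ∎

## 9 Removing the exceptions

For separated mixtures, sharper probes isolate a single component to high accuracy. This gives us its local expectations.

*Proof of Theorem 1.2.* *Reducing to local expectations.* By the case $r=1$ of Lemma 6.1, we can learn all of $\lambda^j$ from $\varepsilon^{O(1)}$-accurate expectations of single probes in $\rho_{\lambda^j}$. Set the guess and reference of such a probe to zero beyond distance $\ell$. By Lemma 3.2(a,c), this changes the probe by $O(e^{-\kappa\ell})$. The new probe is supported in a ball of radius $\ell+R$.

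Since $w_j\ge\varepsilon$, it therefore suffices to estimate $w_j\langle S\rangle_{\lambda^j}$ to error $\varepsilon^q$, for a suitable constant $q\ge1$. Here $S$ is the identity, which gives $w_j$, or a probe supported in a ball of radius $O(\log(1/\varepsilon))$ and rescaled so that $\|S\|\le1$.

*Matching the components.* Set
$$\eta_1=\varepsilon^{q+2},\qquad\Gamma_1=\Gamma(\eta_1),\qquad\xi=\eta_1\big(\varepsilon/(16\Gamma_1)\big)^r.$$
Choose $L=O(\log(1/\varepsilon))$ larger than the radius above. We also require that $2e^{-\kappa L}\le\xi$, and that the locality error for up to $r$ probes of sharpness $\eta_1$ is at most $\xi$.

Run Theorem 1.1 with accuracy $\xi$, obtaining $\sigma^1,\dots,\sigma^r$. Let $N=N(\xi)$, and define
$$N_B=rN\operatorname{vol}(L),\qquad N'(\varepsilon)=2N+r(2N_B+3)\operatorname{vol}(4L).$$
Two components matched to the same $\sigma^k$ would agree to within $2\xi$ on all but $2N$ terms, contradicting separation. So we may relabel so that $\sigma^j$ matches $\lambda^j$. Let $B$ be the set of terms within distance $L$ of an exception. Then $|B|\le N_B$, and $\|\sigma^k-\lambda^k\|_b\le\xi$ for all $k$ and all $b\notin B$.

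*Isolating component $j$.* For each $k\ne j$, at least $N'(\varepsilon)-2N$ terms $b$ have $|\sigma^k_b-\sigma^j_b|\ge\varepsilon/2$. Greedily choose $2N_B+3$ groups $(b_k)_{k\ne j}$ of such terms, with all chosen terms pairwise more than $4L$ apart. For each group, use probes of sharpness $\eta_1$ to form
$$F=\prod_{k\ne j}\frac{O_{b_k}(\sigma^k;\sigma^j)}{\sigma^k_{b_k}-\sigma^j_{b_k}}.$$
Call a group good if it avoids $B$ and $S$ is $L$-far from its terms. At most $N_B+1$ groups are not good, so the good groups are a majority.

Consider a good group. On $\lambda^j$, each numerator reads its denominator $\pm3\eta_1$. On $\lambda^k$ with $k\ne j$, (6) shows that the $k$th numerator reads $0\pm4\Gamma_1\xi$ and the others read $0\pm8\Gamma_1$. Theorem 4.7 gives
$$\big|\operatorname{tr}(\rho FS)-w_j\langle S\rangle_{\lambda^j}\big|=O(\eta_1/\varepsilon)=O(\varepsilon^{q+1}).$$
Estimate $\operatorname{tr}(\rho FS)$ to error $\varepsilon^{q+1}$ for every group, using Lemma 5.1. The medians of the real and imaginary parts give the required estimate. ∎

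*Proof of Corollary 1.3.* Let $\varepsilon'=c\varepsilon/m$ for a small constant $c$. Coordinates that differ by less than $\varepsilon'$ contribute at most $1$ in total to $\|\lambda^j-\lambda^k\|_2^2$. Every other coordinate contributes at most $4$. Since $10D\ge9D+1$, Theorem 1.2 applies with accuracy $\varepsilon'$.

By Pinsker's inequality, applied in both directions,
$$\|\rho_\lambda-\rho_\mu\|_1^2\le\beta\operatorname{tr}\big((\rho_\lambda-\rho_\mu)H(\mu-\lambda)\big).$$
Hence $\|\rho_\lambda-\rho_\mu\|_1\le\beta m\|\lambda-\mu\|_\infty$. After we normalize the estimated weights, the estimated mixture is within $O(m\varepsilon')\le\varepsilon$ of $\rho$. ∎
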